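\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\T}{^{\text{T}}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Sm}{\mathbb{S}}

\begin{document}

\title{A short derivation of the $\frac{1}{n}$-accurate distribution of
$\bX\T\bX$ with idempotent variance-covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bX$ be a vector of sample statistics whose limiting distribution is
Normal, with zero mean and an idempotent variance-covariance matrix. Zhang
and Vrbik found the $\frac{1}{n}$ correction to the $\chi^{2}$ limit of
$\bX\T\bX$ by evaluating a series of multiple integrals. We obtain their
formula from one identity, which says that the probability of a ball under a
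shifted Normal distribution has the algebraic form of a Normal moment
generating function. All the corrections then follow together by counting
pairings of indices. The same argument shows that the formula reproduces
every moment with an $O(n^{-2})$ error.
\end{abstract}

\section{Introduction}

Suppose that a sample of size $n$ yields a column $\bX$ of $p$ statistics,
whose joint cumulants of each order $j$ satisfy
\begin{equation}
\mathcal{K}^{(j)}=n^{1-j/2}\left(\kappa^{(j,0)}+\frac{\kappa^{(j,1)}}{n}
+O(n^{-2})\right),\qquad \kappa^{(1,0)}=0. \label{cum}
\end{equation}
We write $\mu=\kappa^{(1,1)}$, $\V=\kappa^{(2,0)}$ and
$\V^{(1)}=\kappa^{(2,1)}$. The components of $\kappa^{(3,0)}$ and
$\kappa^{(4,0)}$ are denoted $\kappa_{ij\ell}$ and $\kappa_{ij\ell m}$, and
repeated indices are summed from $1$ to $p$.

Let $\V$ be \emph{idempotent} with trace $k\geq1$, so that $\V$ and
$\U\equiv\mathbb{I}-\V$ are complementary orthogonal projections. As in
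\cite{ZV}, the leading cumulants have no components in the null space of
$\V$:
\begin{equation}
\U_{qi}\,\kappa_{ij\ell}=0,\qquad \U_{qi}\,\kappa_{ij\ell m}=0. \label{null}
\end{equation}
This property is asserted in Section 2 of \cite{ZV} and used throughout that
article. We list it as an assumption, because it does not follow from
(\ref{cum}) and the formula can fail without it (Section \ref{limits}).

Our aim is a short proof of the formula of Zhang and Vrbik \cite{ZV} for the
$\frac{1}{n}$-accurate distribution of
\begin{equation*}
T=\bX\T\bX=|\bX|^{2},
\end{equation*}
stated in full in the Conclusion. Their derivation rotates $\bX$, integrates
six types of derivatives over a ball, and then reassembles the resulting sums
over distinct indices. We replace these steps by the single identity
(\ref{key}).

\section{MGF and PDF of $\bX$}

We first recall what `$\frac{1}{n}$-accurate' means in \cite{ZV}: the moment
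generating function (MGF) is truncated, and the result is inverted term by
term. This is the usual Edgeworth approximation.

\subsection{Truncating the MGF}

Treat the MGF of $\bX$ as a formal power series in $\bt$. In its logarithm,
terms of odd degree carry half-integer powers of $n$ and terms of even degree
carry integer powers. By (\ref{cum}), the even part of the MGF is therefore,
coefficient by coefficient,
\begin{equation}
Q(\bt)\exp\left(\tfrac12\bt\T\V\bt\right)+O(n^{-2}), \label{mgf}
\end{equation}
where, with $\W\equiv\V^{(1)}+\mu\mu\T$,
\begin{equation}
Q(\bt)=1+\frac{\W_{ij}\,t_it_j}{2n}
+\frac{(\kappa_{ij\ell m}+4\mu_i\kappa_{j\ell m})\,t_it_jt_\ell t_m}{24n}
+\frac{(\kappa_{ij\ell}\,t_it_jt_\ell)^{2}}{72n}. \label{Q}
\end{equation}

\subsection{The PDF in terms of shifts}

Let $\bY$ be Normal with mean zero and variance-covariance matrix $\V$, and
let $\phi$ be its PDF, which contains Dirac delta factors when $k<p$.
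Inverting (\ref{mgf}) gives the approximate PDF $Q(-\partial_{\mathbf{x}})
\phi(\mathbf{x})$ of \cite[Section 2.2]{ZV}. Now $\phi(\mathbf{x}-\bt)$ is the
PDF of $\bY+\bt$, and $-\partial_{\mathbf{x}}$ acts on it as
$\partial_{\bt}$. The integral of the approximate PDF over the ball
$|\mathbf{x}|^{2}<u$ is thus
\begin{equation}
\hat{F}(u)\equiv Q(\partial_{\bt})\Pr\left(|\bY+\bt|^{2}<u\right)
\Big|_{\bt=0},\qquad u>0. \label{hat}
\end{equation}
This is the $\frac{1}{n}$-accurate CDF of $T$, written without delta
functions. The probability in (\ref{hat}) is an even function of $\bt$, so
the odd part of the MGF would have added nothing.

\section{Computing the CDF of $T$}

Let $F_\nu$ and $f_\nu$ be the CDF and PDF of the $\chi^{2}_{\nu}$
distribution, and let $\Delta$ be the difference operator in the degrees of
freedom:
\begin{equation*}
\Delta F_\nu\equiv F_{\nu+2}-F_\nu .
\end{equation*}

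\subsection{Probability of a shifted ball}

Since $\bY$ is standard Normal in the $k$-dimensional range of $\V$,
\begin{equation*}
|\bY+\bt|^{2}=|\bY+\V\bt|^{2}+\bt\T\U\bt,
\end{equation*}
and the first term is noncentral $\chi^{2}_{k}$ with parameter
$\lambda=\bt\T\V\bt$. Its MGF, for $\theta<\frac12$, is
\begin{equation*}
(1-2\theta)^{-k/2}\exp\left(\frac{\lambda\theta}{1-2\theta}\right)
=e^{-\lambda/2}\sum_{j=0}^{\infty}\frac{(\lambda/2)^{j}}{j!}\,
(1-2\theta)^{-(k+2j)/2}.
\end{equation*}
Its CDF is therefore the familiar Poisson mixture of the functions
$F_{k+2j}=(1+\Delta)^{j}F_k$, namely $\exp(\lambda\Delta/2)F_k$. Hence
\begin{equation}
\Pr\left(|\bY+\bt|^{2}<u\right)
=\exp\left(\tfrac12\bt\T\V\bt\,\Delta\right)F_k\left(u-\bt\T\U\bt\right).
\label{mix}
\end{equation}
On compact subsets of $u>0$, each derivative of $F_\nu$ is bounded uniformly
in $\nu$. So (\ref{mix}) is smooth near $\bt=0$ and may be differentiated term
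by term. Expanding $F_k(u-\bt\T\U\bt)$ by Taylor's formula, we get the
following equality of Taylor series at $\bt=0$:
\begin{equation}
\Pr\left(|\bY+\bt|^{2}<u\right)=\exp\left(\tfrac12\bt\T\Sm\,\bt\right)F_k(u),
\qquad \Sm\equiv\V\,\Delta-2\,\U\,\partial_u. \label{key}
\end{equation}
The exponential is a Normal MGF, except that the elements of the symmetric
matrix $\Sm$ are commuting operators rather than numbers.

\subsection{Corrections due to all four cumulants}

A derivative $\partial_{t_{i_1}}\cdots\partial_{t_{i_{2r}}}$ of
$\exp(\frac12\bt\T\Sm\bt)$ at $\bt=0$ is the sum, over all pairings of the
$2r$ indices, of the products of the corresponding elements of $\Sm$. This is
Isserlis' rule \cite{Is}. It holds for any commuting elements, since only
$(\bt\T\Sm\bt)^{r}/(2^{r}r!)$ contributes and each pairing arises $2^{r}r!$
times.

Apply the rule to (\ref{Q}). The quadratic term has one pairing. The quartic
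term has $3$, which are equal by the symmetry of cumulants. The last term has
$15$: in $6$ of them every pair joins the two factors $\kappa$, and in the
other $9$ exactly one pair does. Thus (\ref{hat}) and (\ref{key}) give
\begin{align}
\hat{F}(u)=\bigg[1&+\frac{\W_{ij}\Sm_{ij}}{2n}
+\frac{(\kappa_{ij\ell m}+4\mu_i\kappa_{j\ell m})\,\Sm_{ij}\Sm_{\ell m}}{8n}
\notag\\
&+\frac{\kappa_{ij\ell}\kappa_{qrs}\,(6\,\Sm_{iq}\Sm_{jr}\Sm_{\ell s}
+9\,\Sm_{ij}\Sm_{\ell q}\Sm_{rs})}{72n}\bigg]F_k(u). \label{general}
\end{align}
In the last two fractions, every $\Sm$ shares an index with some $\kappa$. By
(\ref{null}), it can be replaced there by $\mathbb{I}\,\Delta$. This leaves
\begin{equation}
\hat{F}(u)=\left(1+a\Delta+b\Delta^{2}+c\Delta^{3}\right)F_k(u)-d\,f_k(u),
\label{exact}
\end{equation}
where
\begin{equation}
\begin{aligned}
a&\equiv\frac{\Tr(\V\W)}{2n}, &\qquad
b&\equiv\frac{\kappa_{iijj}+4\mu_i\kappa_{ijj}}{8n},\\
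c&\equiv\frac{\kappa_{ij\ell}\kappa_{ij\ell}}{12n}
+\frac{\kappa_{ijj}\kappa_{i\ell\ell}}{8n}, &
d&\equiv\frac{\Tr(\U\W)}{n}.
\end{aligned} \label{abcd}
\end{equation}
These are the four constants of \cite{ZV}: in a basis which diagonalizes
$\V$, the two traces are the sums of $\V^{(1)}_{ii}+\mu_i^{2}$ over $i\leq k$
and over $i>k$.

All four are $O(\frac1n)$, and $F_k(u+d)=F_k(u)+d\,f_k(u)+O(n^{-2})$.
Replacing $u$ by $u+d$ therefore cancels the last term of (\ref{exact}):
\begin{equation}
\hat{F}(u+d)=\left(1+a\Delta+b\Delta^{2}+c\Delta^{3}\right)F_k(u)+O(n^{-2}).
\label{final}
\end{equation}
This holds uniformly on compact subsets of $u>0$, as does its derivative with
respect to $u$. To make it explicit, use
\begin{equation}
f_{\nu+2}(u)=\frac{u}{\nu}\,f_\nu(u),\qquad \Delta F_\nu(u)=-2f_{\nu+2}(u).
\label{rec}
\end{equation}
The first relation is read off the $\chi^{2}$ PDF. The two sides of the second
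vanish at $0$ and have the same derivative $f_{\nu+2}-f_\nu$. This completes
the derivation of the formula.

\subsection{Accuracy of the moments}

The same calculation also gives an error bound for the exact distribution of
$T$. For every even polynomial $h$,
\begin{equation*}
\E h(\bX)=Q(\partial_{\bt})\E h(\bY+\bt)\Big|_{\bt=0}+O(n^{-2}).
\end{equation*}
Indeed, for $h(\mathbf{x})=\exp(\mathbf{s}\T\mathbf{x})$ the first term on
the right is $Q(\mathbf{s})\exp(\frac12\mathbf{s}\T\V\mathbf{s})$, and we
compare its coefficients with (\ref{mgf}).

Take $h(\mathbf{x})=g(|\mathbf{x}|^{2})$ with $g$ a polynomial. The steps from
(\ref{mix}) to (\ref{exact}) apply with $F_\nu(u-\bt\T\U\bt)$ replaced by
$\E g(\chi^{2}_{\nu}+\bt\T\U\bt)$, which is a polynomial in $\nu$ and $\bt$,
and with $-\partial_u$ replaced by differentiation of $g$. They yield
\begin{equation*}
\E g(T)=\left(1+a\Delta+b\Delta^{2}+c\Delta^{3}\right)\E g(\chi^{2}_{k})
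+d\,\E g'(\chi^{2}_{k})+O(n^{-2}).
\end{equation*}
Since $\E g(T-d)=\E g(T)-d\,\E g'(\chi_k^{2})+O(n^{-2})$, we obtain
\begin{equation}
\E g(T-d)=\int_0^{\infty}g(u)\left(1+a\Delta+b\Delta^{2}+c\Delta^{3}\right)
f_k(u)\,du+O(n^{-2}). \label{mom}
\end{equation}

\subsection{Two limits of the formula} \label{limits}

The following examples are not needed for the proof. They show that the
statement cannot be strengthened in either of two natural ways.

First, (\ref{null}) cannot be omitted. Let $G$ be $\sqrt{n}$ times the mean of
a standard Normal sample, and let $\bX=(G,\,G^{2}/\sqrt{n})\T$. The cumulant
generating function
\begin{equation*}
\frac{t_1^{2}}{2(1-2t_2/\sqrt{n})}
-\frac12\ln\left(1-\frac{2t_2}{\sqrt{n}}\right)
\end{equation*}
satisfies (\ref{cum}) with $\V=\operatorname{diag}(1,0)$, but
$\kappa_{112}=2$. Here $d=\frac3n$ and $T=G^{2}+G^{4}/n$, so that
\begin{equation*}
\Pr(T-d<u)=F_1(u)+\frac{3-u^{2}}{n}\,f_1(u)+O(n^{-2}).
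\end{equation*}
On the other hand $c=\frac{3}{2n}$, and (\ref{final}) would contain a term
proportional to $u^{3}f_1(u)/n$. When (\ref{null}) fails, one should use
(\ref{general}), which was derived without it. In this example
(\ref{general}) gives $F_1-\frac3n f_5=F_1-\frac{u^{2}}{n}f_1$, the correct
expansion of $\Pr(T<u)$.

Second, (\ref{cum}) and (\ref{null}) do not make the difference between
$\hat{F}$ and the exact CDF locally uniformly $o(\frac1n)$. If $\bX$ is the
standardized number of heads in $n$ tosses of a coin, the exact CDF of $T$ has
jumps of order $n^{-1/2}$ in every fixed interval of positive $u$. Such error
bounds need further smoothness conditions (see \cite{CG}, and \cite{Ya} for
the lattice case), and are proved neither in \cite{ZV} nor here. Whenever one
holds for $\hat{F}$, (\ref{final}) passes it on to the formula below.

\section{Conclusion}

Combining (\ref{final}) and (\ref{rec}), we have proved the theorem of
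\cite{ZV}. Assume (\ref{cum}) and (\ref{null}), with $\V$ idempotent of trace
$k\geq1$, and define $a$, $b$, $c$ and $d$ by (\ref{abcd}). Then, for $u>0$,
the $\frac1n$-accurate CDF of $T-d$ is
\begin{align*}
F_k(u)+f_k(u)\bigg[&-a\,\frac{2u}{k}
+b\left(\frac{2u}{k}-\frac{2u^{2}}{k(k+2)}\right)\\
&+c\left(-\frac{2u}{k}+\frac{4u^{2}}{k(k+2)}
-\frac{2u^{3}}{k(k+2)(k+4)}\right)\bigg].
\end{align*}
Its PDF is $(1+a\Delta+b\Delta^{2}+c\Delta^{3})f_k(u)$, that is,
\begin{align*}
f_k(u)\bigg[1&+a\left(\frac{u}{k}-1\right)
+b\left(\frac{u^{2}}{k(k+2)}-\frac{2u}{k}+1\right)\\
&+c\left(\frac{u^{3}}{k(k+2)(k+4)}-\frac{3u^{2}}{k(k+2)}+\frac{3u}{k}-1\right)
\bigg]
\end{align*}
for $u>0$, and zero elsewhere. By (\ref{mom}), every moment of this PDF is
within $O(n^{-2})$ of the exact moment of $T-d$. None of the four constants
requires diagonalizing $\V$.

The $b$ and $c$ terms appear earlier in the goodness-of-fit study of Duszak
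and Vrbik \cite{DV}, who adapt them from \cite{Vr}. Expansions of $\chi^{2}$
type for smooth functions of sample means were justified by Chandra and Ghosh
\cite{CG}. The tools used here are also known. The Poisson mixture goes back
to Fisher \cite{Fi}, and the pairing rule to Isserlis \cite{Is}. Kakizawa and
Iwashita \cite{KI} obtain expansions for Hotelling's statistic by applying
differential operators to a Normal expectation with a shifted mean. The proof
of Lemma 9.4 in \cite{Ed} likewise treats Hermite integrals as derivatives of
a shifted probability, using the noncentral $\chi^{2}$ distribution and
iterated differences. What we add is the form (\ref{key}), in which the range
and the null space of $\V$ enter through one matrix, so that a single count of
pairings produces $a$, $b$, $c$ and the shift $d$.

Finally, (\ref{key}) does not depend on $Q$. To carry the approximation to
order $\frac{1}{n^{2}}$ or beyond, one only has to keep more terms of the MGF
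and pair their indices in the same way.

\end{document}
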